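# What Do Barriers Cost with Heterogeneous Data? Tight Bounds for Synchronous Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Begunov and Tyurin (2026) showed that synchronous SGD with backup workers is nearly time-optimal when all $n$ workers sample the same data. They left open the case of heterogeneous data, where the known synchronous guarantee can be $n$ times worse than that of the optimal asynchronous method, Malenia SGD. We determine the gap for a smooth nonconvex average objective, bounded variance and free communication. Here "synchronous" means at most one gradient per worker per round.

For fixed computation times, we find the minimax time complexity of synchronous methods up to constants, and its exact ratio to the asynchronous optimum in the large-noise limit. The worst ratio is the harmonic number $H_n$. For time-varying speeds with at most $r$ stragglers at any moment, we count time in iterations of Malenia SGD. The worst-case gap is $\Theta(\log(r+2))$ if the speeds are fixed in advance and the server can monitor the work done. It is $\Theta(r+1)$ if the speeds can react to the barriers. The lower bounds cover all randomized synchronous methods.

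## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where the $f_i$ are differentiable and only worker $i$ has access to $f_i$. Starting from $x^0=0$, the workers must find an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. Communication takes no time, and no similarity between the $f_i$ is assumed.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 1.2.** $f(0)-\inf f\le\Delta$.

**Assumption 1.3.** Worker $i$ computes unbiased estimates $\nabla f_i(x;\xi)$ of $\nabla f_i(x)$ with variance at most $\sigma^2$. Each computation uses a fresh independent sample, which does not affect its duration.

**Known methods.** Synchronous SGD takes one gradient from every worker and then makes a step. Its backup-worker variant, $m$-Synchronous SGD, waits only for the first $m$ workers (Chen et al., 2016; Begunov and Tyurin, 2026). Malenia SGD (Tyurin and Richtárik, 2023) keeps all workers busy at $x^k$. If worker $i$ has produced $B_i$ gradients, it forms
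$$g^k=\frac1n\sum_{i=1}^n\frac1{B_i}\sum_{j=1}^{B_i}\nabla f_i(x^k;\xi^k_{ij}),\tag{1}$$
and it makes a step once
$$\sum_{i=1}^n\frac1{B_i}\le\Gamma:=\min\Big\{n,\frac{n^2\varepsilon}{2\sigma^2}\Big\}\qquad(1/0:=\infty).\tag{2}$$

**Time complexities.** Suppose that worker $i$ needs $\tau_i$ seconds per gradient, with $\tau_1\le\dots\le\tau_n$. Malenia SGD attains the optimal time
$$\Theta\Big(\tau_n\frac{L\Delta}{\varepsilon}+\Big(\sum_{i=1}^n\tau_i\Big)\frac{\sigma^2L\Delta}{n^2\varepsilon^2}\Big).\tag{3}$$
The guarantee for Synchronous SGD has $n\tau_n$ in place of $\sum_i\tau_i$, which can be worse by a factor of order $n$.

**Is the factor $n$ inherent?** For identical $f_i$, Begunov and Tyurin (2026) prove that a well-chosen $m$ is optimal up to $O(\log(n+1))$. They also obtain the optimal worst-case order when workers have equal speeds and an adversary stalls fewer than 40% of them at a time. Both results rely on ignoring slow workers. Their Section 6 observes that heterogeneous data rules this out, and suggests that asynchrony may then be necessary. To decide the question, we need a class of methods broad enough for a lower bound to be meaningful.

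**Definition 1.4.** A *synchronous method* places barriers in time, finitely many in any bounded interval. Time $0$ and the moment of output are barriers. A *round* is the interval between consecutive barriers. In each round the method accepts at most one gradient from each worker, and that gradient must be started and finished within the round. It never looks at the value of any other gradient.

Such a method may randomize, select workers, query different points and stop computations. It may also place a barrier in response to the gradients of the current round.

**Related work.** Choosing synchronous cohorts by speed is common in federated learning (Chai et al., 2020; Reisizadeh et al., 2020; Luo et al., 2022). Those papers design particular schemes rather than bound all synchronous methods. Lower bounds for unrestricted methods with heterogeneous data appear in Tyurin and Richtárik (2023) and Tyurin (2025, 2026).

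Several of our tools have precedents. Tyurin (2026) gives workers differently scaled views of one unknown, as our reduction does. Our batch sizes follow the square-root rule of stratified sampling (Cochran, 1977). Grouping machines by speed at a logarithmic cost appears in Chudak and Shmoys (1999). Our random barriers use shifted dyadic grids (Arora, 1998) and a random choice of scale (Awerbuch et al., 1994).

### 1.1 Contributions

♠ For fixed computation times, we prove matching upper and lower bounds for synchronous methods. The answer is governed by the convex minorant of $m\mapsto\tau_m$. It reduces the known worst-case gap from $n$ to $\Theta(\log n)$ (Theorem 2.3).

♣ We find the exact gap as $\sigma\to\infty$ for every choice of fixed times. Its maximum is $H_n=\sum_{j=1}^n1/j$ (Theorem 2.4). With a bounded number of round lengths, the worst gap remains polynomial. Making it constant requires staleness $n^{\Omega(1)}$ (Section 3).

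♦ For time-varying speeds fixed in advance, with at most $r$ stragglers at a time, random barriers lose a factor $O(\log(r+2))$, and this is tight. Here time is counted in iterations of Malenia SGD, and the server monitors the work done (Theorem 4.3).

♥ If the stragglers react to the barriers, the worst-case loss in the same measure is $\Theta(r+1)$ (Theorem 5.1). At large noise, stalling 1% of the workers slows every synchronous method by a factor $\Omega(n)$ relative to Malenia SGD.

## 2 The Price of Synchrony under Fixed Computation

Let $N(\nu)$ be the minimax number of oracle calls for a single worker. That is, $N(\nu)$ is the least number of calls with which a randomized algorithm finds an $\varepsilon$-stationary point of every $f$ satisfying Assumptions 1.1 and 1.2, in every dimension, from any unbiased oracle with variance at most $\nu$.

**Theorem 2.1** (Oracle Complexity; Ghadimi and Lan, 2013; Carmon et al., 2020, Theorem 2; Arjevani et al., 2023, Theorem 3). *There are universal constants $c_0,C_0>0$ such that, for $\varepsilon\le c_0L\Delta$ and all $\nu\ge0$,*
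$$c_0\frac{L\Delta}{\varepsilon}\Big(1+\frac\nu\varepsilon\Big)\le N(\nu)\le C_0\frac{L\Delta}{\varepsilon}\Big(1+\frac\nu\varepsilon\Big).$$

Throughout the paper, Assumptions 1.1–1.3 hold, $\varepsilon\le c_0L\Delta$, and $K:=\lceil12L\Delta/\varepsilon\rceil$.

**Assumption 2.2.** Each gradient of worker $i$ takes $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$.

Let $T_{\rm sync}$ be the infimum of the deadlines by which some synchronous method returns an $\varepsilon$-stationary point on every instance. The method knows $L,\Delta,\sigma,\varepsilon$ and the times. Define $T_{\rm async}$ in the same way over all methods.

Put $\tau_0=0$, and let $\hat\tau$ be the greatest convex minorant of $m\mapsto\tau_m$ on $\{0,\dots,n\}$. Define
$$\delta_i:=\hat\tau_i-\hat\tau_{i-1},\qquad W:=\sum_{i=1}^n\sqrt{\delta_i}.$$
Then $0<\delta_1\le\dots\le\delta_n$, and
$$\delta_1+\dots+\delta_m\le\tau_m,\quad\text{with equality if $m=n$ or $\delta_m<\delta_{m+1}$.}\tag{4}$$

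> **Algorithm 1: Nested Synchronous SGD**
>
> **Input:** integers $B_1\ge\dots\ge B_n\ge1$.
>
> For $k=0,\dots,K-1$:
> 1. For $j=1,\dots,B_1$, run one round in which the $m_j=|\{i:B_i\ge j\}|$ fastest workers each compute one gradient at $x^k$.
> 2. Set $x^{k+1}=x^k-g^k/L$, with $g^k$ from (1).
>
> Return one of $x^0,\dots,x^{K-1}$, chosen uniformly at random.

**Theorem 2.3** (Optimal Synchronous Time Complexity). *Under Assumption 2.2,*
$$T_{\rm sync}=\Theta\Big(\tau_n\frac{L\Delta}{\varepsilon}+W^2\,\frac{\sigma^2L\Delta}{n^2\varepsilon^2}\Big).$$
*Algorithm 1 attains this bound with $B_i=\lceil2\sigma^2W/(n^2\varepsilon\sqrt{\delta_i})\rceil$. Moreover, $T_{\rm sync}=O(T_{\rm async}\log(n+1))$.*

**Theorem 2.4** (Exact Price of Synchrony). *Under Assumption 2.2, with all other parameters fixed,*
$$\lim_{\sigma\to\infty}\frac{T_{\rm sync}}{T_{\rm async}}=\frac{W^2}{\sum_i\tau_i}\le H_n.$$
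*Equality holds for*
$$\tau_m=\sum_{j=n-m+1}^n\frac1{j^2}.\tag{5}$$

**Proof sketch.** Charge $\delta_i$ for each gradient accepted from worker $i$. By (4), no round costs more than its length. Now take a hard single-worker problem $f$. Give worker $i$ a multiple of $f$ proportional to $\sqrt{\delta_i}$, and let its oracle average a number of single-worker calls proportional to $\delta_i$. All workers then have the same variance bound, and elapsed time bounds the total number of calls.

Conversely, the inner loop of Algorithm 1 simulates a single-worker oracle at the same exchange rate. The unknown constant in Theorem 2.1 therefore cancels in the ratio. The full proof is in Appendix B.

**Comparison with identical data.** The first slope is $\delta_1=\min_m\tau_m/m$. This is the quantity that Begunov and Tyurin (2026, Section 4) minimize to choose $m$ at large noise. With identical data only this slope matters, whereas with heterogeneous data every slope contributes.

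## 3 On the Number of Round Lengths and on Staleness

With identical data, one value of $m$ suffices. Algorithm 1 uses many, and this is necessary. A round of the $m$ fastest workers has length $\tau_m$, so $k$ values of $m$ give at most $k$ round lengths.

**Proposition 3.1.** *Under Assumption 2.2, let $T^{(k)}$ be the analogue of $T_{\rm sync}$ for methods whose round lengths lie in a set of $k$ numbers chosen in advance. Then*
$$T^{(k)}=O\big(k^2(n+1)^{1/k}\,T_{\rm async}\big).$$
*If $n=1+\rho+\dots+\rho^k$ for an integer $\rho\ge2$, there are times for which*
$$\liminf_{\sigma\to\infty}\frac{T^{(k)}}{T_{\rm async}}\ge\frac{(n/2)^{1/k}}{k+1}.$$

We can also relax Definition 1.4. Call a method *$s$-stale* if an accepted computation may span up to $s$ consecutive rounds. It is accepted in the round where it ends, still with at most one gradient per worker per round.

**Proposition 3.2.** *Under Assumption 2.2, the optimal time $T_s$ of $s$-stale methods satisfies*
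$$T_s=O\Big(\Big(1+\frac{\log n}{\log(s+1)}\Big)T_{\rm async}\Big).$$
*For the times (5), $\liminf_{\sigma\to\infty}T_s/T_{\rm async}\ge H_n/(2H_{2s})$.*

## 4 Universal Computation Model

**Assumption 4.1** (Tyurin, 2025). Worker $i$ has a locally Riemann integrable power $v_i(t)\ge0$. Its *work* in an interval $I$ is $w_i(I)=\int_Iv_i$, whether or not it is used. One gradient requires one unit of work.

The benchmark is the sequence $\bar t_0=0$,
$$\bar t_k=\min\Big\{t\ge\bar t_{k-1}:\ \sum_{i=1}^n\frac1{\lfloor w_i([\bar t_{k-1},t])\rfloor}\le\Gamma\Big\},$$
which we assume to be finite. We call $[\bar t_{k-1},\bar t_k]$ an *epoch*. It is one iteration of Malenia SGD. That method finishes by time $\bar t_{\lceil24L\Delta/\varepsilon\rceil}$, which is optimal among zero-respecting methods up to constants in the recursion and the index (Tyurin, 2025, Theorems 6.2 and 6.4).

The next condition is the partial participation model of Begunov and Tyurin (2026), with $r=\lfloor pn\rfloor$ for a straggler fraction $p$.

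**Assumption 4.2.** There are a known $v>0$ and a known integer $0\le r<n$ such that, at every time, all powers are at most $v$ and at most $r$ of them are below $v$.

We call the powers *oblivious* if they are fixed before the run.

**Theorem 4.3** (Oblivious Powers).

1. *Under Assumptions 4.1 and 4.2 with oblivious powers, a randomized synchronous method returns an $\varepsilon$-stationary point by time $\bar t_k$, where $k=O(\log(r+2)\,L\Delta/\varepsilon)$. It observes the past work $w_i([0,t])$, knows nothing about future powers, and never stops a computation. Without Assumption 4.2, the same holds with $r=n$.*
2. *Let $1\le r<n$ and $\sigma^2\ge n^2\varepsilon$. There are constant powers satisfying Assumption 4.2, and a number $\Lambda$, such that every epoch lasts at most $\Lambda$ and every synchronous method needs $\Omega(\log(r+2)\,\Lambda L\Delta/\varepsilon)$ seconds.*

**Proof sketch.** A barrier that helps a fast worker may cut through the computation of a slow one, and these roles change over time. Condition (2) needs a fair share from every worker, so a bound on total throughput does not suffice.

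We measure time by the number of completed computations. On this clock, only logarithmically many scales matter. Choosing one scale at random could serve a given worker with probability only about $1/\log r$. We instead mix the scales so that each worker keeps a share of order $1/\log r$ of its computations with *constant* probability. A logarithmic number of repetitions then restores the lost factor and also pays for a union bound over workers. See Appendix D.

## 5 When Asynchronicity Is Needed

An *adaptive adversary* chooses the powers at time $t$ as a function of the barriers placed up to time $t$. It does not see the samples.

**Theorem 5.1** (Adaptive Powers).

1. *Under Assumptions 4.1 and 4.2, there is a synchronous method that, against every adaptive adversary, returns an $\varepsilon$-stationary point by time $\bar t_k$, where $k=O((r+1)L\Delta/\varepsilon)$. Without Assumption 4.2, the same holds with $r=n$.*
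2. *Let $1\le r<n$ and $\sigma^2\ge n^2\varepsilon$. There are an adaptive adversary satisfying Assumption 4.2 and a number $\Lambda$ such that every epoch lasts at most $\Lambda$, whatever the barriers. Against this adversary, every synchronous method needs $\Omega(r\Lambda L\Delta/\varepsilon)$ seconds, even if it observes all past work.*

In both lower bounds, Malenia SGD needs only $O(\Lambda L\Delta/\varepsilon)$ seconds. The separations therefore hold in seconds as well as in epochs.

**Proof sketch.** The adversary lets one straggler run and freezes the others. If the method waits, this straggler does $r$ units of work and contributes one gradient. If the method places a barrier, every straggler receives half a unit of work, which alone yields no gradient in the new round. Either way, $\Omega(r)$ units of work give at most one accepted gradient. Over time the work is spread evenly enough for Malenia SGD to use it. See Appendix E.

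If the barriers are a deterministic function of past powers, this adversary can be computed in advance. Such a rule therefore cannot replace the random barriers of Theorem 4.3.

## 6 Conclusion

With fixed computation times, the logarithmic near-optimality of synchronous methods extends to heterogeneous data. The number of active workers must vary, and the factor $H_n$ is exact at large noise. The constant-factor guarantee under adversarial participation does not extend: the worst-case loss is logarithmic in the number of oblivious stragglers and linear in the number of adaptive ones.

Three limitations remain:

- Only $f$ is assumed $L$-smooth, as in Begunov and Tyurin (2026). Our hard functions $f_i$ have average smoothness $L$, but individual constants up to $nL$.
- The upper bounds for varying powers count epochs. They need not bound a ratio of seconds if the powers decay.
- We do not know whether Theorem 4.3 holds without monitoring past work.

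## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *Run $K$ steps $x^{k+1}=x^k-g^k/L$ with the estimator (1). Suppose that (2) holds at each step and that the schedule of batch sizes is independent of the samples. Then a uniformly random $\bar x\in\{x^0,\dots,x^{K-1}\}$ satisfies $\mathbb E\|\nabla f(\bar x)\|^2\le2\varepsilon/3$, also conditionally on the schedule.*

*Proof.* Condition on the schedule. Given $x^k$, the estimator $g^k$ is unbiased, with variance at most $\frac{\sigma^2}{n^2}\sum_i1/B_i\le\varepsilon/2$. Smoothness gives
$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac1{2L}\mathbb E\|\nabla f(x^k)\|^2+\frac{\varepsilon}{4L}.$$
Summing over $k$ yields the bound $2L\Delta/K+\varepsilon/2\le2\varepsilon/3$. ∎

Define $c_\star:=\inf_{\nu>0}N(\nu)/\nu$. By Theorem 2.1,
$$c_0L\Delta/\varepsilon^2\le c_\star\le C_0L\Delta/\varepsilon^2.$$

**Lemma A.2** (Reduction to one worker). *Let $b_1,\dots,b_n\ge0$, not all zero, and put $S=\sum_i\sqrt{b_i}$. In any of the computation models above, suppose that a method finds an $\varepsilon$-stationary point on every instance. Let $A_i$ be the number of gradients of worker $i$ that it looks at, and suppose that $\sum_ib_iA_i\le M$ always holds. Then*
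$$M\ge c_\star\,\sigma^2S^2/n^2.$$
*If the $b_i$ are integers, then also $M\ge N(\sigma^2S^2/n^2)$.*

*Proof.* First let the $b_i$ be integers. Take any single-worker instance $f$ whose oracle has variance at most $\nu=\sigma^2S^2/n^2$. Put
$$a_i=n\sqrt{b_i}/S,\qquad f_i=a_if,$$
so that $\frac1n\sum_if_i=f$. If $b_i=0$, worker $i$ returns $0$. Otherwise it returns $a_i$ times the average of $b_i$ independent oracle calls. This is unbiased for $\nabla f_i$, with variance at most $a_i^2\nu/b_i=\sigma^2$.

A single worker can simulate the clock, the powers and the method. It generates a gradient only when the method looks at it. This uses at most $M$ calls and solves the instance, so $M\ge N(\nu)\ge c_\star\nu$.

For real weights, apply this to the integers $\lfloor Qb_i\rfloor$ with the bound $QM$. Divide by $Q$ and let $Q\to\infty$. ∎

## Appendix B: Proof of Theorems 2.3 and 2.4

**Lower bounds.** Fix a successful method with deadline $t$. Since $A_n\le t/\tau_n$, Lemma A.2 with $b=(0,\dots,0,1)$ gives
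$$t\ge\tau_nN(\sigma^2/n^2)\ge c_0\tau_nL\Delta/\varepsilon.\tag{6}$$

For an arbitrary method, take $b_i=\tau_i^2$. Then $\sum_ib_iA_i\le t\sum_i\tau_i$ and $S=\sum_i\tau_i$.

For a synchronous method, take $b_i=\delta_i$. A round of length $\lambda$ accepts gradients only from workers with $\tau_i\le\lambda$, and (4) gives
$$\sum_{i:\,\tau_i\le\lambda}\delta_i\le\lambda.\tag{7}$$
Summing over rounds, $\sum_i\delta_iA_i\le t$. In the two cases, Lemma A.2 gives
$$T_{\rm async}\ge c_\star\frac{\sigma^2}{n^2}\sum_i\tau_i,\qquad T_{\rm sync}\ge c_\star\frac{\sigma^2}{n^2}W^2.\tag{8}$$

**Upper bounds.** Fix $\nu>0$. Put $\theta=\sigma^2W/(n^2\nu)$, $B_i=\lceil\theta/\sqrt{\delta_i}\rceil$ and $B_{n+1}=0$. The $B_i$ are nonincreasing, and (1) has variance at most $\sigma^2W/(n^2\theta)=\nu$.

If $B_m>B_{m+1}$, then $m=n$ or $\delta_m<\delta_{m+1}$, so equality holds in (4). Hence the inner loop of Algorithm 1 lasts
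$$\sum_{m=1}^n(B_m-B_{m+1})\tau_m=\sum_{m=1}^n(B_m-B_{m+1})\sum_{i\le m}\delta_i=\sum_{i=1}^nB_i\delta_i\le\theta W+\tau_n.$$

Without barriers, take instead $B_i=\lceil\theta'/\tau_i\rceil$ with $\theta'=\sigma^2\sum_i\tau_i/(n^2\nu)$. This gives variance at most $\nu$ in time at most $\theta'+\tau_n$.

Running an optimal single-worker algorithm on these estimators shows that, for every $\nu>0$,
$$T_{\rm sync}\le N(\nu)\Big(\tau_n+\frac{\sigma^2W^2}{n^2\nu}\Big),\qquad T_{\rm async}\le N(\nu)\Big(\tau_n+\frac{\sigma^2\sum_i\tau_i}{n^2\nu}\Big).\tag{9}$$

With $\nu=\varepsilon/2$, the bounds (6), (8) and (9) prove the formula in Theorem 2.3. They also show that $T_{\rm async}$ has the order (3). For this $\nu$, the batch sizes are those of Theorem 2.3 and satisfy (2). Lemma A.1 then gives the claim about Algorithm 1.

**The limit.** Divide (9) by $\sigma^2$, let $\sigma\to\infty$, and take the infimum over $\nu$. Together with (8), this gives
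$$\frac{T_{\rm sync}}{\sigma^2}\to\frac{c_\star W^2}{n^2},\qquad\frac{T_{\rm async}}{\sigma^2}\to\frac{c_\star\sum_i\tau_i}{n^2}.$$

**The worst case.** Summing (4) over $m$ gives $\sum_i(n-i+1)\delta_i\le\sum_m\tau_m$. By Cauchy–Schwarz,
$$W^2\le\Big(\sum_{i=1}^n\frac1{n-i+1}\Big)\Big(\sum_{i=1}^n(n-i+1)\delta_i\Big)\le H_n\sum_{m=1}^n\tau_m.$$
This also proves the last claim of Theorem 2.3. The sequence (5) is convex, with $\delta_i=(n-i+1)^{-2}$. For it, $W=\sum_m\tau_m=H_n$, so equality holds. ∎

## Appendix C: Proof of Propositions 3.1 and 3.2

Write $\Sigma=\sum_i\tau_i$. Since $K(\tau_n+\Sigma/\Gamma)=O(T_{\rm async})$, Lemma A.1 reduces each upper bound to the time needed to reach (2).

**Proof of Proposition 3.1.** For the upper bound, put $\alpha=(n+1)^{1/k}$ and rank the workers starting from the slowest. The worker of rank $j$ has time at most $\Sigma/j$. For $l=1,\dots,k$, let group $l$ contain the ranks in $[\alpha^{l-1},\alpha^l)$.

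Give each nonempty group $\lceil k\alpha^l/\Gamma\rceil$ rounds, with length equal to the largest time in that group. Each group contributes at most $\Gamma/k$ to (2). The total time is at most $k\tau_n+k^2\alpha\Sigma/\Gamma$.

For the lower bound, take $\rho^l$ workers with time $\rho^{-l}$ for each $l=0,\dots,k$. Then $\Sigma=k+1$. One of the $k+1$ disjoint intervals $[\rho^{-l},\rho^{1-l})$ contains no allowed round length. For this $l$, any round that accepts a gradient from group $l$ lasts at least $\rho^{1-l}$.

By time $t$, this group therefore contributes at most $t\rho^{2l-1}$ gradients. Lemma A.2, with weight one on the group and zero elsewhere, gives $t\ge c_\star\sigma^2\rho/n^2$. Compare this with $T_{\rm async}\sim c_\star\sigma^2(k+1)/n^2$, and use $n\le2\rho^k$. ∎

**Proof of Proposition 3.2.** For $s=1$, the upper bound is Theorem 2.3. For $s\ge2$, put $\tau_i'=\max\{\tau_i,\tau_n/n\}$, so that $\sum_i\tau_i'\le2\Sigma$. Split the workers into the groups
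$$\tau_i'\in(\tau_ns^{-l},\tau_ns^{1-l}],\qquad l=1,\dots,\lfloor\log_sn\rfloor+1.$$
Serve the groups in turn, using rounds of length $\lambda=\tau_ns^{-l}$ for group $l$. Worker $i$ delivers once every $\lceil\tau_i'/\lambda\rceil\le s$ rounds, which take at most $2\tau_i'$ seconds.

Put $\theta=2\Sigma/\Gamma$. Each group collects $B_i=\lceil\theta/\tau_i'\rceil$ gradients per worker within $2(\theta+\tau_n)$ seconds. These batch sizes satisfy (2), which proves the upper bound.

For the lower bound, consider the blocks of rounds $js+1,\dots,js+2s$ for $j\ge0$, truncated at the end of the run. Every accepted computation lies in a block, and the lengths of the blocks sum to at most $2t$. By (7), the accepted computations inside a block of length $\lambda$ have total $\delta$-weight at most
$$\sum_i\delta_i\min\{2s,\lfloor\lambda/\tau_i\rfloor\}=\sum_{j=1}^{2s}\ \sum_{i:\,\tau_i\le\lambda/j}\delta_i\le\lambda H_{2s}.$$
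Lemma A.2 gives $2H_{2s}\,t\ge c_\star\sigma^2W^2/n^2$. For the times (5), we have $W^2=H_n\Sigma$, and the claim follows. ∎

## Appendix D: Proof of Theorem 4.3

We say that a procedure *takes at most $E$ epochs* if, whenever it starts by $\bar t_k$, it ends by $\bar t_{k+E}$.

In our methods, an idle worker starts a gradient at the beginning of each round. A worker that is busy with an outdated gradient finishes and discards it, and then starts a fresh one. Thus **two units of work within a round guarantee a delivery in that round**. This observation and the counting in the next lemma come from Begunov and Tyurin (2026, Theorems 5.3 and 5.5).

**Lemma D.1.** *Under Assumption 4.2, within 24 epochs one can collect gradients such that $\sum_{i\notin U}1/B_i\le\Gamma/2$ for some set $U$ with $|U|\le4r$. This holds for every realization of the powers.*

*Proof.* Put $b=\lceil2n/\Gamma\rceil\le3n/\Gamma$, and run $2b$ rounds of length $4/v$. In each round $I$, the nonnegative deficits $4-w_i(I)$ sum to at most $4r$. Hence at most $2r$ workers fail to deliver.

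Let $U$ be the set of workers with fewer than $b$ deliveries. Each of them failed more than $b$ times, and there were at most $4rb$ failures, so $|U|\le4r$. The other workers contribute at most $n/b\le\Gamma/2$.

The procedure lasts at most $24n/(\Gamma v)$ seconds. Every epoch lasts at least $n/(\Gamma v)$ seconds, because all powers are at most $v$. ∎

Without Assumption 4.2, skip this phase and let $U$ contain all workers. In either case, it remains to reach
$$\sum_{i\in U}1/B_i\le\Gamma/2.\tag{10}$$
Write $u=|U|$. If $u=0$ there is nothing to do, so assume $u\ge1$.

**Lemma D.2** (Random partition). *For every integer $D\ge1$, there is a random partition of $\mathbb Z$ into intervals, called cells, with the following property. Fix any $M$ disjoint nonempty integer intervals, each of size at most $2^{D-1}$. If $Y$ is the number of cells that contain at least one of them, then*
$$\mathbb P\Big(1+Y\ge\frac{M}{96D}\Big)\ge\frac1{96}.$$

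*Proof.* Draw $z$ uniformly from $\{0,\dots,2^D-1\}$. For $j=1,\dots,D$, the dyadic intervals of level $j$ are the sets $z+2^jk+\{1,\dots,2^j\}$ with $k\in\mathbb Z$. Mark each dyadic interval independently with probability $q=1/(2D)$. The cells are the maximal marked intervals, together with all uncovered singletons.

Assign each given interval the level $j$ for which its size lies in $(2^{j-2},2^{j-1}]$. With probability at least $1/2$ over $z$, it lies inside a dyadic interval of that level, which we call its *host*. The number of hosted intervals is at most $M$ and has mean at least $M/2$. It is therefore at least $M/4$ with probability at least $1/3$.

Fix such a $z$. A dyadic interval hosts at most three given intervals, so there are $h\ge M/12$ distinct hosts. Put $\mu=hq\ge M/(24D)$. If $\mu<1$, the desired inequality holds trivially.

Otherwise, let $Y'\le Y$ count the hosts that are cells. A host is a cell when it is marked and its at most $D-1$ ancestors are not. Hence
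$$\mathbb EY'\ge\mu(1-q)^{D-1}\ge\mu/2.$$
Since $Y'$ is at most the number of marked hosts, $\mathbb E(Y')^2\le\mu+\mu^2\le2\mu^2$. The Paley–Zygmund inequality gives $\mathbb P(Y'\ge\mu/4)\ge1/32$. Finally, $\mu/4\ge M/(96D)$. ∎

### Upper bound

Put $D=\lceil\log_2(16u^2)\rceil$ and $Q=\lceil u/\Gamma\rceil$. A *cycle* has two parts.

**Part (a).** Run one round until every worker in $U$ has had two units of work. This takes at most two epochs and gives each of them one gradient.

**Part (b).** From the start of this part, divide the work of each $i\in U$ into consecutive *jobs* of two units. Count only its first $Q$ jobs. Number the completions of counted jobs $1,2,\dots$ in time order, breaking ties by worker index. Stop at the first completion, numbered $P$, at which the counts $M_i$ satisfy
$$\sum_{i\in U}1/M_i\le3\Gamma.\tag{11}$$
At the start of the part, draw a fresh partition from Lemma D.2. Place a barrier at every completion whose number is the last element of a cell, and at completion $P$. This rule uses only past work.

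Part (b) also takes at most two epochs. Indeed, suppose that worker $i$ has $n_i$ and $n_i'$ whole units of work in two full epochs. It then completes at least $\min\{n_i,n_i',Q\}$ counted jobs, and
$$\sum_{i\in U}\Big(\frac1{n_i}+\frac1{n_i'}+\frac1Q\Big)\le3\Gamma.$$

**Yield of one cycle.** By (11), $M_i\ge\max\{1,1/(3\Gamma)\}$. Therefore
$$P\le uQ\le u^2/\Gamma+u\le4u^2M_i\qquad\text{for every }i\in U.$$
Represent a job by $\{\alpha+1,\dots,\beta\}$. Here $\beta$ is its completion number, and $\alpha$ is that of the same worker's previous job, or $0$ for its first job.

The jobs of worker $i$ form $M_i$ disjoint subintervals of $\{1,\dots,P\}$. Hence at least $M_i/2$ of them have size at most $8u^2\le2^{D-1}$. Since the powers are oblivious, these intervals are determined by the start time of part (b) and do not depend on the fresh partition.

If a cell contains a job, no barrier falls strictly inside that job, so the worker delivers in the corresponding round. Two jobs of the same worker that lie in different cells are separated by a barrier. Counting the gradient from part (a), Lemma D.2 shows that, conditionally on the past, worker $i$ delivers at least
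$$M_i/(192D)$$
gradients with probability at least $1/96$. Call such a cycle *good for $i$*.

**Repetition.** A *trial* consists of $J=6\cdot192^3D$ cycles. The number of cycles that are good for $i$ stochastically dominates a binomial variable with parameters $J$ and $1/96$. By Chernoff's bound, it is below $J/192$ with probability at most $e^{-J/768}\le1/(2u)$. So, with probability at least $1/2$, every $i\in U$ has at least $J/192$ good cycles.

Let $M_{i,c}$ be the count of worker $i$ in cycle $c$. On this event, the inequality between the harmonic and arithmetic means gives
$$\frac1{B_i}\le\frac{192D}{\sum_{c\text{ good for }i}M_{i,c}}\le\frac{192^3D}{J^2}\sum_{c=1}^J\frac1{M_{i,c}}.$$
Summing over $i$ and using (11),
$$\sum_{i\in U}\frac1{B_i}\le\frac{3\cdot192^3D\,\Gamma}{J}=\frac\Gamma2.$$
Thus each trial achieves (10) with conditional probability at least $1/2$. It takes at most $4J=O(\log(r+2))$ epochs.

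**The method.** At each of the $K$ steps, apply Lemma D.1, run trials until (10) holds, and update as in Lemma A.1. By binomial domination and Hoeffding's inequality, $4K$ trials suffice in total, except with probability at most $e^{-K/2}$. Outside this event, the method finishes within a fixed number $k=O(K\log(r+2))$ of epochs.

If it has not finished at time $\bar t_k$, it returns $x^0$, which satisfies $\|\nabla f(x^0)\|^2\le2L\Delta$. The schedule is independent of the samples, so Lemma A.1 gives
$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{2\varepsilon}3+2L\Delta e^{-K/2}\le\frac{2\varepsilon}3+\frac{4L\Delta}K\le\varepsilon.$$

### Lower bound

Rescale time so that $v=1$. Since $\sigma^2\ge n^2\varepsilon$, we have $\Gamma=n^2\varepsilon/(2\sigma^2)\le1/2$. Let $n-r$ workers have computation time $1$. For $m=1,\dots,r$, give the $m$-th straggler the time
$$n^2\sum_{j=r-m+1}^rj^{-2}>1.$$
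Assumption 4.2 holds.

With fixed times, an interval of length $\tau_n+\theta$ gives worker $i$ at least $\theta/\tau_i$ whole units of work. Hence every epoch lasts at most
$$\tau_n+\frac{\sum_i\tau_i}{\Gamma}\le2n^2+\frac{n^2H_r+n}{\Gamma}\le\frac{3n^2H_r}{\Gamma}=\frac{6\sigma^2H_r}{\varepsilon}=:\Lambda.$$

Give the $m$-th straggler the weight $n^2(r-m+1)^{-2}$, and all other workers weight zero. As in (7), the weight accepted in a round is at most its length. Lemma A.2 with $S=nH_r$ shows that any successful deadline satisfies
$$t\ge c_\star\sigma^2H_r^2\ge\frac{c_0}6\,H_r\,\Lambda\,\frac{L\Delta}{\varepsilon}.\qquad∎$$

## Appendix E: Proof of Theorem 5.1

### Upper bound

We start each step as in Appendix D, and then reach (10) within $120u$ epochs for every realization of the powers. The procedure runs in stages, beginning with the set $A=U$.

In a stage with $|A|=j$, set the quota $q=\lceil8\sqrt{uj}/\Gamma\rceil$. End each round as soon as some worker of $A$ that is below its quota for this stage delivers. Accept only that gradient. End the stage when $\lceil j/2\rceil$ workers have met the quota, and remove them from $A$.

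The stage has $R\le jq$ rounds. Let $A'$ be the set of workers of $A$ that are below quota just before the last round, and put $a=|A'|\ge j/2$. Each of them has at most two units of work in each round, since otherwise the round would have ended earlier. Their total work during the stage is thus at most $2Ra$.

In any epoch, the whole units of work $n_i$ satisfy $n_i\ge1$ and $\sum_{i\in A'}1/n_i\le\Gamma$. By Cauchy–Schwarz,
$$\sum_{i\in A'}n_i\ge\max\{a,a^2/\Gamma\}.$$
So the number of full epochs inside the stage is at most
$$2jq\min\{1,2\Gamma/j\}\le32\sqrt{uj}+2j.$$
Adding one, the stage takes at most $35\sqrt{uj}$ epochs. The removed workers contribute at most $j/q\le(\Gamma/8)\sqrt{j/u}$ to (10).

In stage $l=0,1,\dots$ we have $j\le u2^{-l}$, and $\sum_{l\ge0}2^{-l/2}<3.42$. Hence (10) holds after at most $120u$ epochs. Neither the barriers nor the powers depend on the samples. Lemma A.1 applies, and the method uses $O(K(r+1))$ epochs.

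### Lower bound

Again take $v=1$, and recall that $\Gamma=n^2\varepsilon/(2\sigma^2)\le1/2$. Workers $1,\dots,r$ are the stragglers. All other workers always have power $1$, so Assumption 4.2 will hold.

**The adversary.** Divide time into slots of length $n$, and keep a pointer to one straggler. In the slot starting at time $a$, do the following.

1. Give power $1$ to the indicated straggler until the first barrier in $(a,a+r)$, or until $a+r$ if there is none. Call this interval a *solo*.
2. If there was no such barrier, call the slot *complete* and advance the pointer cyclically.
3. If there was one, at time $b$, call the slot *interrupted*. Give all stragglers power $1$ on $[b,b+\frac12)$, and call this interval a *pulse*.

At all other times the stragglers have power $0$. The solo and the pulse fit in the slot because $r<n$.

**Epochs are short.** Among any $3r$ consecutive slots, at least $r$ are complete or at least $2r$ are interrupted. In the first case, the pointer visits every straggler and each receives a solo of length $r$. In the second case, each straggler receives $r$ units of work from pulses. Either way, every straggler gets at least $r$ units.

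Put $h=\lceil2/\Gamma\rceil$. Any interval of length $3rn(h+1)$ contains $3rh$ whole slots. In it, every straggler gets at least $hr$ units of work, and every other worker gets at least $hn$. The reciprocals sum to at most $2/h\le\Gamma$. Since $h+1\le3/\Gamma$, every epoch lasts at most
$$\Lambda:=\frac{9rn}{\Gamma}=\frac{18r\sigma^2}{n\varepsilon}.$$

**Few gradients are accepted.** Pulses are disjoint, and each begins at a barrier. So a round overlaps at most one pulse in positive length, and pulses give a straggler at most half a unit of work in that round. A gradient from straggler $i$ can therefore be accepted only in a round that overlaps a solo of $i$ in positive length.

A solo has no barrier in its interior, so it lies in a single round and accounts for at most one accepted gradient. There is one solo per slot. By time $t$, the method has thus accepted at most $\lceil t/n\rceil$ gradients from all stragglers together.

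Apply the integer case of Lemma A.2, with weight one on the stragglers and zero elsewhere. With Theorem 2.1, it gives
$$\lceil t/n\rceil\ge N\Big(\frac{\sigma^2r^2}{n^2}\Big)\ge c_0\frac{L\Delta}{\varepsilon}+c_0\frac{\sigma^2r^2L\Delta}{n^2\varepsilon^2}.$$
The first term on the right is at least $1$. Therefore
$$t\ge c_0\frac{\sigma^2r^2L\Delta}{n\varepsilon^2}=\frac{c_0}{18}\,r\,\Lambda\,\frac{L\Delta}{\varepsilon}.\qquad∎$$
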